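# The minimum evolution problem is polynomially hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum evolution (ME) method of Rzhetsky and Nei fits edge weights to binary phylogenetic trees by ordinary least squares and selects a tree of least total weight. We prove that, for metrics on $n$ taxa and every $\varepsilon>0$, it is NP-hard to approximate this minimum within a factor of $n^{1/4-\varepsilon}$. This holds whether negative edge weights are summed, ignored, replaced by their absolute values, or taken to disqualify a tree. For Hamming distances between binary sequences we prove hardness within $n^{1/6-\varepsilon}$. Unless P = NP, these results rule out the $O(\log n)$-approximation that has been claimed for the problem. We also give a quadratic time algorithm that approximates the minimum within a factor of $O(\sqrt n)$ on every metric.

## 1. Introduction

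Distance methods infer an evolutionary tree from a matrix of pairwise dissimilarities between taxa. One of the oldest criteria for doing so is *minimum evolution* (ME), which goes back to Kidd and Sgaramella-Zonta [10] and was given its standard form by Rzhetsky and Nei [13]. Each unrooted binary tree receives the edge weights that fit the data best in the sense of ordinary least squares (OLS). The score of the tree is the sum of these weights, and a tree of minimum score is chosen.

The criterion is consistent [13], the score of a given tree can be evaluated in quadratic time [2], and there are fast search heuristics [5]. OLS weights can be negative, and some versions of the criterion sum only the positive weights, or the absolute values (see [8]). In this paper we ask how close to the minimum score an efficient algorithm can be guaranteed to come.

### 1.1. Related work

The many optimization problems that go by the name of minimum evolution are surveyed in [3]. Bastkowski, Moulton, Spillner and Wu [1] proved NP-completeness for a version of the Rzhetsky–Nei problem in which edge weights must be integers. We are not aware of an earlier hardness proof for real OLS weights, even for finding an exact optimum.

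For two related scores, the triangle inequality makes good approximation possible. Fiorini and Joret [7] showed that *balanced* minimum evolution is exponentially hard to approximate in general but has a 2-approximation on metrics. Moulton, Spillner and Wu [12] introduced the normalized equidistant minimum evolution (NEME) problem, a rooted analogue of ME for which UPGMA is the greedy heuristic. They proved it NP-hard without any integrality assumption, and obtained an $O(\log^2 n)$-approximation on metrics from the tree embeddings of [6].

At the end of Section 6 of the arXiv version of [12], it is stated that the same technique approximates the Rzhetsky–Nei problem on metrics within $O(\log n)$. This is the only approximation guarantee for the problem that we know of. The technique requires that increasing distances cannot decrease the score. That is true for NEME, so the results of [12] on NEME are unaffected by what follows, but it is false for ME. A related sensitivity of the ME score to errors in the distances was found by Willson [15].

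### 1.2. Our results and organization

Section 2 fixes notation. In Section 3 we write the ME score of a metric as a sum of non-negative terms, one for each interior vertex. We then show that increasing distances can divide the minimum score by a factor in $\Omega(\sqrt n)$.

Section 4 contains the main result, Theorem 8. Approximating the minimum ME score is NP-hard within $n^{1/4-\varepsilon}$ on metrics, and within $n^{1/6-\varepsilon}$ on Hamming distances. In particular, the Rzhetsky–Nei problem with real edge weights is NP-complete. The hardness on metrics persists when the short tree is promised to have no negative edge weights.

In Section 5 we give an $O(\sqrt n)$-approximation for metrics (Theorem 12). Thus, unless P = NP, the best factor achievable in polynomial time is $n^{\Theta(1)}$, unlike for the balanced and the equidistant scores. Section 6 lists some remaining questions.

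## 2. Preliminaries

Let $X$ be a set of $n\ge3$ *taxa*. A *dissimilarity* is a symmetric map $D:X\times X\to\mathbb R$ with zero diagonal. It is a *metric* if it is non-negative and satisfies the triangle inequality. We allow distinct taxa to be at distance zero.

For non-empty, possibly overlapping sets $A,B,C\subseteq X$ put
$$D(A,B)=\frac1{|A||B|}\sum_{a\in A,\,b\in B}D(a,b),\qquad \langle A|B,C\rangle=\frac{D(A,B)+D(A,C)-D(B,C)}2 .$$
We write $x$ for $\{x\}$. Thus $\langle A|B,C\rangle$ is the average of the *Gromov products* $\langle a|b,c\rangle$ over $A\times B\times C$, and
$$\langle A|B,C\rangle+\langle B|A,C\rangle=D(A,B).\tag{1}$$
For a metric, the averages $D(A,B)$ satisfy the triangle inequality, and $0\le\langle A|B,C\rangle\le\min\{D(A,B),D(A,C)\}$.

A *phylogenetic tree* on $X$, or *tree* for short, is an unrooted tree $T$ with leaf set $X$ whose other vertices have degree 3. Its *OLS weighting* $\omega$ is the unique real edge weighting whose path lengths minimize the sum of squared deviations from $D$. We use the following formulas of Vach [14] and Rzhetsky and Nei [13] (see also [5]).

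If $e$ is the pendant edge of $x$, and the two adjacent edges lead to the leaf sets $A$ and $C$, then
$$\omega(e)=\langle x|A,C\rangle.\tag{2}$$
If $e$ is an interior edge, and the adjacent edges lead to $A,B$ at one end and to $C,E$ at the other, then
$$\omega(e)=\tfrac12\Big[\lambda\big(D(A,C)+D(B,E)\big)+(1-\lambda)\big(D(A,E)+D(B,C)\big)-D(A,B)-D(C,E)\Big],\tag{3}$$
where
$$\lambda=\frac{|A||E|+|B||C|}{(|A|+|B|)(|C|+|E|)}.$$
By the definition of $\omega$, adding a number to all distances between $x$ and the other taxa adds that number to the weight of the pendant edge of $x$, and changes no other weight.

The *ME score* of $T$ and its two variants are
$$\sigma_D(T)=\sum_e\omega(e),\qquad \sigma^+_D(T)=\sum_e\max\{\omega(e),0\},\qquad \sigma^{\rm abs}_D(T)=\sum_e|\omega(e)|.$$
Clearly $\sigma_D\le\sigma_D^+\le\sigma_D^{\rm abs}$. We put $\operatorname{opt}(D)=\min_T\sigma_D(T)$.

**Problem** ME Problem
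**Instance:** A rational dissimilarity $D$ on $X$ and a rational number $p$.
**Question:** Is $\operatorname{opt}(D)\le p$?

To *root* a tree we subdivide one edge by a vertex $\rho$. Weights and scores always refer to the unrooted tree. The *cluster* $X_v$ of a vertex $v$ is the set of leaves below $v$. For an interior vertex $v$, including $\rho$, let $A_v$ and $B_v$ be the clusters of its children, with $|A_v|\ge|B_v|$, and put
$$C_v=X-X_v,\qquad\beta_v=|B_v|/|X_v|\le\tfrac12 .$$
Every tree has an edge with at least $n/3$ leaves on each side (see e.g. [12, Lemma 10]). We call a rooting at such an edge *central*.

## 3. The ME score of a metric

We first rearrange (2) and (3). For any rooting of $T$, put $c(\rho)=D(A_\rho,B_\rho)$ and, for every other interior vertex $v$,
$$c(v)=(1-\beta_v)\langle B_v|A_v,C_v\rangle+\beta_v\langle A_v|B_v,C_v\rangle .$$

**Lemma 1.** *For every dissimilarity $D$ and every rooting of $T$, we have $\sigma_D(T)=\sum_v c(v)$.*

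*Proof.* Comparing the coefficients of the six averages shows that (3) is equivalent to
$$\omega(e)=\langle A\cup B|C,E\rangle-\frac{|A|\,\langle A|B,C\cup E\rangle+|B|\,\langle B|A,C\cup E\rangle}{|A|+|B|}.\tag{4}$$
Put $\mu(v)=D(A_v,B_v)-c(v)$ for interior vertices and $\mu(v)=0$ for leaves. By (1), the fraction in (4) equals $\mu(u)$ when $A$ and $B$ are the clusters of the children of $u$.

Let $v$ have children $u$ and $u'$. If $v\ne\rho$, then by (2) and (4) the edge $uv$ has weight $\langle X_u|X_{u'},C_v\rangle-\mu(u)$. So the two edges below $v$ have total weight $D(A_v,B_v)-\mu(u)-\mu(u')$.

If $v=\rho$, the same expression is the weight of the subdivided edge. Indeed, we may assume that $u'$ is interior, and then (1) gives $\langle X_u|A_{u'},B_{u'}\rangle=D(X_u,X_{u'})-\mu(u')$. Summing over $v$ and using $\mu(\rho)=0$ proves the lemma. ∎

**Lemma 2.** *Let $D$ be a metric with maximum value $\delta$, and let $T$ be a tree with any rooting.*

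1. *For every interior vertex $v$ we have $\beta_vD(A_v,B_v)\le c(v)\le D(A_v,B_v)$. If $v\neq\rho$, then $c(v)\ge\frac12\langle B_v|A_v,C_v\rangle$.*
2. *Every edge satisfies $|\omega(e)|\le\delta$, and $\sigma_D^{\rm abs}(T)\le2\sum_vD(A_v,B_v)$.*
3. *The pendant edges have non-negative weights, whose sum is at most $2\sigma_D(T)$.*
4. *We have $\delta\le2\sigma_D(T)$.*

*Proof.* Part 1 follows from (1), from $\beta_v\le\frac12$, and from the non-negativity of Gromov products.

For part 2, both terms on the right of (4) lie in $[0,\delta]$, as does (2). Moreover, the expressions in the proof of Lemma 1 give $\sigma_D^{\rm abs}(T)\le\sum_v\big(D(A_v,B_v)+\mu(v)\big)$, and $0\le\mu(v)\le D(A_v,B_v)$.

For part 3, non-negativity follows from (2). If $v\ne\rho$ has one or two leaves as children, then $c(v)$ is at least half the total weight of their pendant edges. If $\rho$ subdivides a pendant edge, that edge has weight at most $c(\rho)$. Now apply Lemma 1.

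For part 4, rooting at the pendant edge of $x$ gives $\sigma_D(T)\ge D(x,X-x)\ge D(x,X)$ for every $x$. Hence $D(x,y)\le D(x,X)+D(y,X)\le2\sigma_D(T)$. ∎

By (2), a taxon has a short pendant edge if it lies between most pairs of taxa on its two sides. It need not be close to any of them. This is why the score is not monotone.

**Lemma 3.** *For every $t\ge2$ there are metrics $D'\le D$ on $2t^2+t$ taxa with $\operatorname{opt}(D)\le6$ and $\operatorname{opt}(D')\ge t/2$.*

*Proof.* Let $X=R\cup Y\cup Z$ with $|R|=|Y|=t^2$ and $|Z|=t$. Let $D$ be 0 within $R$ and within $Y$, 1 between $Z$ and $R\cup Y$, and 2 on all other pairs of distinct taxa. Obtain $D'$ by changing the distances between $R$ and $Y$ to 0. Both are metrics.

Under $D'$, the pendant edge of each $z\in Z$ has weight 1 in every tree. So $\operatorname{opt}(D')\ge t/2$ by Lemma 2(3).

For $D$, start with a rooted tree on $Y$, join the elements of $Z$ to it one at a time, and finally join the result to a rooted tree on $R$. Vertices inside the trees on $Y$ and $R$ have $c(v)=0$, and $c(\rho)\le2$. For distinct $z,x,x'$ with $z\in Z$, the product $\langle z|x,x'\rangle$ is at most 1, and it is 0 if $x\in Y$ and $x'\in R$. So the parent $v$ of $z$ has $c(v)\le2/t+1/t^2$. The total is at most 6. ∎

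## 4. The ME problem is hard to approximate

We reduce from the following problem, which is NP-complete [11].

**Input:** A 3-uniform hypergraph $H$ with vertices $1,\dots,k$ and $m\ge1$ hyperedges.
**Question:** Is $H$ *2-colorable*, that is, can its vertices be colored 1 and 2 so that every hyperedge contains both colors?

Coloring problems and padding taxa are also used in [7, 12]. Those reductions reach metric instances by adding a constant to all distances, which does not preserve approximation factors. We use the effect seen in Lemma 3 instead.

Put $s=k+2m\ge5$. For integers $h\ge q\ge10s$, to be chosen later, put
$$t=qh,\qquad M=qt,\qquad N=hM.$$
Let $X$ be the disjoint union of

- a set $R$ of size $N$;
- a set $Y_i$ of size $M$ for each vertex $i$;
- a set $Z_{f,\gamma}$ of size $t$ for each hyperedge $f$ and each $\gamma\in\{1,2\}$.

The elements of $Z_{f,\gamma}$ are called *probes of color $\gamma$*. There are at most $st$ probes, and $n-N\le sM\le N/10$.

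A metric $D$ on $X$ *encodes $H$ with error $\eta\ge0$* if it vanishes within $R$ and within each $Y_i$, its values are at most $3h$, and the following hold for all $z\in Z_{f,\gamma}$, $r\in R$, $i\in f$ and $y\in Y_i$.

- **(a)** $\langle z|x,r\rangle\ge1$ for every $x\ne z$ outside $\bigcup_{j\in f}Y_j$.
- **(b)** $\langle z|x,r\rangle\ge q$ for every probe $x$ of the other color.
- **(c)** $D(z,y)\ge h$.
- **(d)** $\langle z|y,r\rangle\le\eta$, and $\langle z|y,x\rangle\le2h/q$ for all $x\in Y_j$ with $j\ne i$.
- **(e)** $D(z,x)\le4$ for every probe $x$ of color $\gamma$, and $D(z,x)\le3q$ for every probe $x$.
- **(f)** Any two elements of $Z_{f,\gamma}$ are equidistant from every third taxon.

Informally, (a) forces a probe with a short pendant edge to sit next to one of the three sets $Y_i$ with $i\in f$. Condition (c) prevents that set from being divided between the two colors, and (b) prevents them from sharing it. Conditions (d)–(f) ensure that a 2-coloring gives a short tree.

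**Lemma 4.** *If $D$ encodes $H$ and some tree $T$ has $\sigma_D(T)<t/800$, then $H$ is 2-colorable.*

*Proof.* Put $\theta=1/200$, and call a probe *cheap* if its pendant edge has weight at most $\theta$. By Lemma 2(3), fewer than $t/2$ probes are not cheap.

Root $T$ centrally. For a cheap probe $z\in Z_{f,\gamma}$, let $A=A(z)$ be the cluster of its sibling, and put $C=X-(A\cup\{z\})$. The parent of $z$ is not $\rho$, so (2) gives
$$\sum_{x\in A,\;x'\in C}\langle z|x,x'\rangle\le\theta\,|A|\,n.\tag{5}$$
All summands are non-negative. Since $|A|\le2n/3$ and $N\ge10n/11$, we have $|C\cap R|\ge n/5$. Keeping only the summands with $x'\in R$, we obtain, for $r\in R$,
$$\sum_{x\in A}\langle z|x,r\rangle\le5\theta|A| .$$

By (a), at least three quarters of $A$ lies in the three sets $Y_j$ with $j\in f$. Choose $i=i(z)\in f$ with $|A\cap Y_i|\ge|A|/4$. In particular $|A|\le4M$. By (b), the number of probes of the other color in $A(z)$ is therefore at most
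$$20\theta M/q=t/10.\tag{6}$$

Next keep only the summands of (5) with $x\in A\cap Y_i$ and $x'\in Y_i-A$. Each is at least $h$ by (c), because $D(x,x')=0$. Hence
$$|Y_i-A(z)|\le4\theta n/h\le5\theta M<M/2.\tag{7}$$

Say that a vertex $i$ *receives* the color $\gamma$ if at least $t/6$ cheap probes $z$ of color $\gamma$ have $i(z)=i$. Each $Z_{f,\gamma}$ contains more than $t/2$ cheap probes. So every hyperedge contains a vertex that receives 1 and a vertex that receives 2.

It remains to show that no vertex $i$ receives both colors. Suppose that it does, and let $S$ be the set of cheap probes with $i(z)=i$. By (7), the clusters $A(z)\cup\{z\}$, $z\in S$, pairwise intersect, so they form a chain. Choose $z\in S$ for which this cluster is largest. Then $S-\{z\}\subseteq A(z)$. So $A(z)$ contains at least $t/6$ probes of the color other than that of $z$, contradicting (6).

Giving each vertex the color it receives, and an arbitrary color if it receives none, yields a 2-coloring. ∎

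Conversely, suppose that a 2-coloring of $H$ is given. Assign each $Z_{f,\gamma}$ to a vertex $i\in f$ of color $\gamma$. For each $i$, start with any rooted tree on $Y_i$ and join the probes assigned to $i$ to it one at a time, taking the elements of each $Z_{f,\gamma}$ consecutively. Call the result *branch $i$*, and denote its leaf set by $W_i$. Join branch 1 to branch 2, the result to branch 3, and so on. Finally, join the result to any rooted tree on $R$. Let $T^*$ be the tree obtained.

**Lemma 5.** *If $D$ encodes a 2-colorable hypergraph $H$ with error $\eta$, then $\sigma_D^{\rm abs}(T^*)\le st\eta+11s^2h$.*

*Proof.* The edges inside the rooted trees on $R$ and on the sets $Y_i$ have weight 0 by (2) and (4). We divide the other edges into three classes.

*Pendant edges of probes.* Let $z$ be a probe on branch $i$, and let $A$ be the cluster of its sibling. Thus $A$ consists of $Y_i$ and some probes of the same color as $z$. Let $C$ be any set with $R\subseteq C\subseteq X-(A\cup\{z\})$, and choose $x\in A$ and $x'\in C$ uniformly and independently.

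With probability at most $st/M=s/q$, the taxon $x$ is a probe, and then $\langle z|x,x'\rangle\le4$ by (e). Otherwise $x\in Y_i$, and (d) and (e) bound $\langle z|x,x'\rangle$ by

- $\eta$, if $x'\in R$;
- $2h/q$, if $x'$ lies in some $Y_j$, which has probability at most $sM/N=s/h$;
- $3q$, if $x'$ is a probe, which has probability at most $st/N=s/(qh)$.

As $h\ge q$, it follows that
$$\langle z|A,C\rangle\le\eta+9s/q.\tag{8}$$
So these edges have total weight at most $st\eta+9s^2h$.

*Edges between the parents of consecutive probes from the same set $Z_{f,\gamma}$.* Let $z'$ follow $z$ on a branch, let $A$ be as above, and put $C=X-(A\cup\{z,z'\})$. Whenever $D(z,A)=D(z',A)$ and $D(z,C)=D(z',C)$, formula (3) applied to the sets $A,\{z\},\{z'\},C$ becomes
$$\omega(e)=\frac{|A|+|C|}{(|A|+1)(|C|+1)}\Big(\tfrac12D(z,z')-\langle z|A,C\rangle\Big).\tag{9}$$
By (f), this applies to all edges of the present class. The first factor is at most $2/M$, and the second has absolute value at most $3h$. So the class contributes at most $6sth/M=6sh/q$.

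*The remaining edges.* There are at most $2s$ of these, and by Lemma 2(2) they contribute at most $6sh$.

Since $s\ge5$, the three bounds add up to at most $st\eta+11s^2h$. ∎

We now give two encodings.

**Lemma 6.** *Let $h=q\ge16s^3$. There is a rational metric $D$, computable in time polynomial in $q$, that encodes $H$ with error $8s^3/q$. If $H$ is 2-colorable, all OLS weights of $T^*$ for this metric are non-negative.*

*Proof.* Put $\kappa=8s^2/q$, so that $k\kappa\le\frac12$. Let $D$ vanish within $R$ and within each $Y_i$. For $r\in R$, $y_i\in Y_i$, $z\in Z_{f,\gamma}$ and probes $z'\ne z$, put
$$D(y_i,r)=2q,\qquad D(z,r)=q+2k\kappa,\qquad D(y_i,y_j)=2q-2\kappa(k-\max\{i,j\})\quad(i\ne j),$$
$$D(z,y_i)=\begin{cases}q&\text{if }i\in f,\\ q+2&\text{otherwise,}\end{cases}\qquad D(z,z')=\begin{cases}2&\text{if the colors agree,}\\ 2q&\text{otherwise.}\end{cases}$$
The terms in $\kappa$ serve only to make the edge weights non-negative.

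Taxa at distance 0 are equidistant from all others. The distances from two probes of the same color to a third taxon are at least 2 and differ by at most 2. In every other triple, all three distances lie in $[q,2q]$. So $D$ is a metric.

The product $\langle z|x,r\rangle$ equals $D(z,r)$ for $x\in R$, and $D(z,x)/2$ for a probe $x$. For $x\in Y_j$ it equals $k\kappa$ if $j\in f$, and $1+k\kappa$ otherwise. Also, $\langle z|y_i,y_j\rangle\le1+k\kappa\le2$ for $i\in f$ and $j\ne i$. This gives (a), (b) and (d). The other requirements are immediate.

Now consider an edge $e$ of $T^*$. If $D$ vanishes on the leaf set of one side of $e$, then $\omega(e)\ge0$ by (2) and (4).

Suppose that $e$ joins the parents of consecutive probes on branch $i$, not necessarily from the same set $Z_{f,\gamma}$. These probes have the same color. Each is at distance $q$ from $Y_i$ and from exactly two other sets $Y_j$. So (9) applies, and $\omega(e)\ge0$ because (8) gives $\langle z|A,C\rangle\le\frac12+9s/q\le1$.

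Two kinds of edges remain: those directly above $W_1\cup\dots\cup W_j$ for $2\le j<k$, and those directly above a set $W_i\ne Y_i$. Let $A,B$ be the clusters of the children of the lower end of $e$, let $C$ be the cluster of its sibling, and let $E\supseteq R$ be the rest of $X$. Put $u(P,Q)=\langle r|P,Q\rangle-q$. Substituting $D(P,Q)=D(P,r)+D(Q,r)-2q-2u(P,Q)$ in (3) gives
$$\omega(e)=\big[u(A,B)-\lambda u(A,C)-(1-\lambda)u(B,C)\big]+\big[u(C,E)-\lambda u(B,E)-(1-\lambda)u(A,E)\big].\tag{10}$$

The function $u$ is an average over pairs of taxa. It equals $-q$ on pairs meeting $R$, and
$$u(y_i,y_j)=\kappa(k-\max\{i,j\}),\qquad u(z,y_i)=\begin{cases}k\kappa&\text{if } i\in f,\\ k\kappa-1&\text{otherwise,}\end{cases}\qquad u(z,z')=2k\kappa-\tfrac12D(z,z').$$
The first two expressions have absolute value at most 1, and the third lies in $[-q,0]$. In any set that contains some $Y_j$, the proportion of probes is at most $s/q$. This has two consequences.

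First, if $E\ne R$, then $|u(P,E-R)|\le1+s$ for $P\in\{A,B,C\}$. Since $|E-R|/|E|\le s/q$, each $u(P,E)$ is within $2s^2/q$ of $-q|R|/|E|$. This also holds if $E=R$. So the second bracket in (10) is at least $-4s^2/q$.

Second, let $P,Q$ be two of the sets $A,B,C$, each containing some $Y_j$. Deleting the probes from both changes $u(P,Q)$ by at most $4s/q+(q+1)s^2/q^2\le2s^2/q$.

For the edge above $W_1\cup\dots\cup W_j$, we take $B=W_j$, and we have $C=W_{j+1}$. After deleting the probes, the first bracket in (10) equals $\kappa$. So it was at least $\kappa-4s^2/q$ before.

For the edge above $W_i$, we take $B=\{z\}$, where $z$ is the last probe on the branch. Then
$$u(A,B)\ge k\kappa-s/q,\qquad u(A,C)\le(k-2)\kappa+2s^2/q,\qquad u(B,C)\le k\kappa.$$
Moreover $\lambda\ge\frac{M}{M+1}\cdot\frac Nn\ge\frac12$. So the first bracket is again at least $\kappa-4s^2/q$.

In both cases $\omega(e)\ge\kappa-8s^2/q=0$. ∎

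**Lemma 7.** *Let $q\ge10s$ and $h=q^2$. In time polynomial in $q$ one can assign binary sequences to the taxa so that a positive multiple of their Hamming distance encodes $H$ with error 0.*

*Proof.* Let $b=2^d$ be the least power of two exceeding $t$. Each site has weight $4/b$, and $D(x,x')$ is the total weight of the sites at which $x$ and $x'$ differ. Then $\langle z|x,x'\rangle$ is the weight of the sites at which $z$ differs from both $x$ and $x'$.

We use disjoint sets of sites $S_1,S_2$ of weight $q$ each, $L_1,\dots,L_k$ of weight $h$ each, and $Q_{f,\gamma}$ of weight 4 each. The sets $Q_{f,\gamma}$ have total weight $8m\le q$. Identify each of them with $\mathbb F_2^d$, and give the probes $z\in Z_{f,\gamma}$ distinct non-zero vectors $a_z\in\mathbb F_2^d$. Describing a sequence by its set of ones, put
$$r=\emptyset,\qquad z=S_\gamma\cup\{w\in Q_{f,\gamma}:a_z\cdot w=1\},\qquad y_i=S_1\cup S_2\cup L_i\cup\bigcup_{f\ni i}(Q_{f,1}\cup Q_{f,2})$$
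for all $r\in R$, $z\in Z_{f,\gamma}$ and $y_i\in Y_i$.

Each probe in $Z_{f,\gamma}$ has weight 2 inside $Q_{f,\gamma}$, and any two of them share weight 1 there. Every other taxon contains all or none of $Q_{f,\gamma}$. This gives (e) and (f). It also gives (a) and (b), since $\langle z|x,r\rangle$ is the weight of $z-x$.

The sets $L_i$ give (c), and all distances are at most $2h+3q\le3h$. Finally, let $i\in f$. Then $z\subseteq y_i$, so $\langle z|y_i,r\rangle=0$. For $j\ne i$, the product $\langle z|y_i,y_j\rangle$ is the weight of $(y_i\cap y_j)-z$, which is at most $q+8m\le2h/q$. This gives (d). ∎

**Theorem 8.** *Let $\varepsilon>0$.*

1. *Given a metric $D$ on $n$ taxa, with positive distances between distinct taxa, and a number $p>0$, it is NP-hard to distinguish between the following cases:*
   - *some tree $T$ has only non-negative OLS weights and satisfies $\sigma_D(T)\le p$;*
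   - *every tree $T$ satisfies $\sigma_D(T)>n^{1/4-\varepsilon}p$.*
2. *Given $n$ distinct binary sequences with Hamming distance $D$, and a number $p>0$, it is NP-hard to distinguish between the following cases:*
   - *some tree $T$ satisfies $\sigma_D^{\rm abs}(T)\le p$;*
   - *every tree $T$ satisfies $\sigma_D(T)>n^{1/6-\varepsilon}p$.*

*In particular, the ME problem is NP-complete. Unless P = NP, the minimum of $\sigma_D$, $\sigma_D^+$ or $\sigma_D^{\rm abs}$ cannot be approximated in polynomial time within $n^{1/4-\varepsilon}$ on metrics, or within $n^{1/6-\varepsilon}$ on Hamming distances.*

*Proof.* Put $q=s^a$, where $a\ge5$ is a sufficiently large integer depending only on $\varepsilon$. Both constructions then take time polynomial in $s$.

For part 1, take the metric of Lemma 6 and add $2/n$ to all distances between distinct taxa. This adds $1/n$ to every pendant edge weight, and so adds 1 to every score. Put $p=10s^4q$.

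If $H$ is 2-colorable, then by Lemmas 5 and 6 the tree $T^*$ has non-negative weights and score at most $8s^4q+11s^2q+1\le p$. Otherwise, by Lemma 4, every tree has score at least
$$\frac{q^2}{800}=\frac{q}{8000s^4}\,p>q^{1-10/a}\,p.$$
Since $n\le1.1q^4\le q^{4+1/a}$, the factor $q^{1-10/a}$ exceeds $n^{1/4-\varepsilon}$ when $a$ is large enough.

For part 2, take the sequences of Lemma 7. Replace every site by $n$ copies of weight $4/(bn)$. Then add, for each taxon, one site of this weight at which only that taxon has a one. The sequences are now distinct, and every score has grown by $4/b\le1$. With $p=12s^2h$, Lemmas 4 and 5 give a gap of at least $q/(9600s^2)$. Here $n\le1.1q^6$, so the claim follows as before, after rescaling to unit site weights.

The last assertions follow from $\sigma_D\le\sigma^+_D\le\sigma_D^{\rm abs}$. Membership in NP follows from (2) and (3). ∎

Without the triangle inequality, even the sign of $\operatorname{opt}(D)$ is NP-hard to determine for non-negative $D$. To see this, take the metric of Lemma 6 and, for each probe in turn, subtract $1/(3200m)$ from its distances to all other taxa. The entries remain non-negative, and every ME score falls by $q^2/1600$. For large $a$, the minimum is then negative if $H$ is 2-colorable and positive otherwise.

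## 5. Approximating the minimum ME score

Throughout this section $D$ is a metric. Given an ordering $x_1,\dots,x_n$ of $X$, put
$$\nu_j=\min_{i<j}D(x_i,x_j)\quad(2\le j\le n),\qquad\Lambda=\sum_{j=2}^n\nu_j.$$
We show that $\Lambda\in O(\sqrt n\operatorname{opt}(D))$ for every ordering. We then construct a tree of score $O(\Lambda)$ for a particular ordering.

A *relay tree* is a rooted tree, not necessarily binary, with leaf set $X$. Each leaf $x$ is labeled by $\{x\}$, and each other vertex by an arbitrary non-empty subset of $X$. An edge whose ends are labeled $A$ and $B$ costs $D(A,B)$.

**Lemma 9.** *If there is a relay tree of depth at most $d$ and total cost $W$, then $\Lambda\le2dW$ for every ordering of $X$.*

*Proof.* For a non-root vertex $a$, let $x(a)$ be the earliest leaf below $a$, and let $\ell(a)$ be the cost of the path from $x(a)$ to the parent of $a$. List the children $a_1,a_2,\dots$ of each vertex in the order of the leaves $x(a_i)$.

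Every $x_j$ with $j\ge2$ occurs exactly once as some $x(a_{i+1})$, $i\ge1$, namely at its lowest ancestor that has an earlier leaf below it. There we have
$$\nu_j\le D(x(a_i),x(a_{i+1}))\le\ell(a_i)+\ell(a_{i+1}).$$
Hence $\Lambda\le2\sum_a\ell(a)$. The paths belonging to vertices $a$ of the same depth are edge-disjoint, so $\sum_a\ell(a)\le dW$. ∎

**Lemma 10.** *For every tree $T$ there is a relay tree of depth at most 4 and cost at most $160\sqrt n\,\sigma_D(T)$.*

*Proof.* Write $\sigma=\sigma_D(T)$. By Lemma 2(4), any edge of a relay tree costs at most $2\sigma$. If $n\le9$, a star therefore suffices. So assume $n\ge10$, and root $T$ centrally.

*Paths and bundles.* Call a vertex $v$ *large* if $|X_v|>\sqrt n$, and *small* otherwise. Both children of $\rho$ are large. A *bundle* is the cluster of a small vertex whose parent is large. The bundles partition $X$.

Link each large vertex $v\ne\rho$ to its child with cluster $A_v$, if that child is large. This partitions the large vertices other than $\rho$ into paths. The lowest vertex of a path has two small children. So these lowest vertices have disjoint clusters, and there are fewer than $\sqrt n$ paths.

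Fix one of these paths $P$. Let $F$ be the cluster of its top vertex, $G$ the cluster of the sibling of that vertex, and $w$ their parent. In this proof we write $M=|F|$. Either $w=\rho$ or $F=B_w$. In both cases
$$|G|\ge M/2,\qquad D(F,G)\le(n/M)\,c(w),\qquad |X-F|\ge n/3 .$$
Put $c(P)=c(w)+\sum_{v\in P}c(v)$. Every vertex is counted for at most two paths, so $\sum_Pc(P)\le2\sigma$.

Let $B_1,\dots,B_l$ be those sets $B_v$, $v\in P$, that are bundles, listed from the bottom of $P$ upwards. We derive three estimates for them, using Lemma 2(1) throughout.

*Total distance to $F$.* For any non-empty $Q\subseteq X$,
$$|D(X_v,Q)-D(A_v,Q)|=\beta_v|D(B_v,Q)-D(A_v,Q)|\le\beta_vD(A_v,B_v)\le c(v).$$
Summing along $P$ gives
$$|D(F,Q)-D(A_v,Q)|\le c(P)\qquad(v\in P).\tag{11}$$
Taking $Q=B_v$ and using $\beta_v\ge1/M$, we get $D(B_v,F)\le Mc(v)+c(P)$. Since $l\le M$,
$$\sum_{j=1}^lD(B_j,F)\le2Mc(P).\tag{12}$$

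*Distance to $G$.* For $v\in P$ we have $G\subseteq C_v$, and so
$$\langle B_v|A_v,G\rangle\le\frac n{|G|}\langle B_v|A_v,C_v\rangle\le\frac{4n}Mc(v).$$
By (11) we have $D(A_v,G)\le D(F,G)+c(P)$. It follows that
$$D(B_v,G)\le D(A_v,G)+2\langle B_v|A_v,G\rangle\le\frac{10n}Mc(P).\tag{13}$$

*Pairwise distances.* Put $C=X-F$ and $\varphi_j=D(B_j,C)$. If $B_j=B_v$, then $C\subseteq C_v$, and $B_1,\dots,B_{j-1}$ are disjoint subsets of $A_v$. Hence
$$2c(v)\ge\langle B_j|A_v,C_v\rangle\ge\frac1{3M}\sum_{i<j}\langle B_j|B_i,C\rangle .$$
We have $D(B_i,B_j)=2\langle B_j|B_i,C\rangle+\varphi_i-\varphi_j$. Therefore
$$\sum_{i<j}\big(D(B_i,B_j)-|\varphi_i-\varphi_j|\big)\le12Mc(P).\tag{14}$$
Each summand in (14) is non-negative by the triangle inequality. By (13), the numbers $\varphi_j$ therefore lie in an interval of length at most $20(n/M)c(P)$.

*The part of the relay tree belonging to $P$.* Create a vertex labeled $F$, called the *hub*, and a vertex labeled $B_j$ for each $j$. Put $g=\lceil M/\sqrt n\,\rceil$. As $M>\sqrt n$, we have $g\le2M/\sqrt n$. Sort the bundles by $\varphi_j$ and cut the list into groups of $g$ consecutive bundles, with fewer than $M/\sqrt n$ left over.

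Make the left-over bundles children of the hub. By (13) and the bound on $D(F,G)$, each of these edges costs at most $11(n/M)c(P)$. Together they cost at most $11\sqrt n\,c(P)$.

In each group, choose one bundle uniformly at random. Make it a child of the hub and the parent of the other bundles in its group. A given pair of bundles in a group is joined with probability $2/g$, and a given bundle is joined to the hub with probability $1/g$. The sum of $|\varphi_i-\varphi_j|$ over all pairs within groups is at most $g^2/2$ times the length of the interval above. By (12) and (14), the expected cost of these edges is at most
$$\frac2g\Big(12Mc(P)+\frac{g^2}2\cdot\frac{20n}Mc(P)\Big)+\frac{2M}gc(P)\le66\sqrt n\,c(P).$$
Fix a choice that costs no more than this. Over all paths, the edges created so far cost at most $77\sqrt n\sum_Pc(P)\le154\sqrt n\,\sigma$.

*Completing the relay tree.* The only bundles not yet used are the sets $A_v$ with $v$ the lowest vertex of a path. Make these bundles and all hubs children of a root labeled $X$. This adds fewer than $2\sqrt n$ edges, of total cost at most $4\sqrt n\,\sigma$.

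Finally, make each taxon a child of its bundle. For a bundle $B$ this costs $|B|\,D(B,B)\le\sqrt n\,D(B,B)$. For every interior vertex $v$,
$$\begin{aligned}D(X_v,X_v)&=(1-\beta_v)^2D(A_v,A_v)+\beta_v^2D(B_v,B_v)+2\beta_v(1-\beta_v)D(A_v,B_v)\\&\le D(A_v,A_v)+D(B_v,B_v)+2c(v).\end{aligned}$$
By induction, $D(B,B)$ is at most twice the sum of $c(v)$ over the interior vertices with $X_v\subseteq B$. So these last edges cost at most $2\sqrt n\,\sigma$ in total. The resulting relay tree has depth at most 4 and cost at most $160\sqrt n\,\sigma$. ∎

The algorithm itself is the hierarchical clustering method of Dasgupta and Long [4], in a slightly different form. It is based on the *farthest-first* ordering of Gonzalez [9], in which $x_1$ is arbitrary and each $x_j$ is a remaining taxon that maximizes $\nu_j$. We include the short analysis.

**Lemma 11.** *A farthest-first ordering and a tree $T$ with $\sigma_D^{\rm abs}(T)\le20\Lambda$ can be computed in time $O(n^2)$.*

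*Proof.* In a farthest-first ordering we have $\nu_2\ge\dots\ge\nu_n$, and every taxon is within distance $\nu_{i+1}$ of one of $x_1,\dots,x_i$. Put $\nu_1=\infty$. For $j\ge2$, let $i<j$ be the largest index with $\nu_i\ge2\nu_j$, and let $\pi(x_j)$ be a taxon nearest to $x_j$ among $x_1,\dots,x_i$. Then $D(x_j,\pi(x_j))\le\nu_{i+1}\le2\nu_j$.

Start with singleton clusters. For $j=n,n-1,\dots,2$, merge the cluster containing $x_j$ with the cluster containing $\pi(x_j)$.

Just before step $j$, each cluster contains exactly one of $x_1,\dots,x_j$. Its other members reach that taxon by iterating $\pi$ through taxa of index greater than $j$. The values $\nu$ of these taxa are at most $\nu_j$ and at least double with each iteration. So every member is within distance $2\nu_j(1+\frac12+\frac14+\cdots)=4\nu_j$ of that taxon. The two clusters merged in step $j$ are therefore distinct and have average distance at most $10\nu_j$.

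The merges define a rooted tree, and Lemma 2(2) gives $\sigma_D^{\rm abs}(T)\le20\Lambda$. Each taxon takes time $O(n)$ to select, link and merge. ∎

Applying Lemmas 9 and 10 to a tree of minimum ME score gives $\Lambda\le1280\sqrt n\operatorname{opt}(D)$. With Lemma 11, this proves the following.

**Theorem 12.** *There is a constant $K$ such that, for every metric $D$ on $n$ taxa, a tree $T$ with*
$$\sigma_D(T)\le\sigma_D^+(T)\le\sigma_D^{\rm abs}(T)\le K\sqrt n\,\operatorname{opt}(D)$$
*can be computed in time $O(n^2)$. In particular, the minimum of each of the three scores can be approximated on metrics within a factor in $O(\sqrt n)$.*

The number $\Lambda$ is the length of a spanning tree of $X$. For the metric $D$ of Lemma 3, every spanning tree has length at least $t$. So the largest possible ratio between the length of a minimum spanning tree and the minimum ME score is $\Theta(\sqrt n)$. For the balanced score, this ratio is at most 1 [7].

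## 6. Concluding remarks and open problems

Unless P = NP, the best approximation exponent for the ME problem on metrics lies between $1/4$ and $1/2$. We have not determined its exact value. Lemma 3 shows that the factor $\sqrt n$ in Lemma 10 cannot be reduced, so a better algorithm would need a lower bound that is not based on spanning trees. For Hamming distances the exponent lies between $1/6$ and $1/2$, and we do not know whether it differs from that for general metrics.

Our results concern binary trees with unconstrained OLS weights, as in [13]. Theorem 8(1) also covers the convention of discarding trees that have a negative weight, although the tree in Theorem 12 need not be admissible under that convention. A different problem arises if non-negativity is imposed as a constraint in the least squares fit, or if non-binary trees are allowed. Formula (2) then no longer applies, and our results do not settle the approximability of those versions.
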